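# A Note on False Discoveries of Penalised Likelihood in Gaussian Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical Lasso can select false edges however large the sample is (Meinshausen, 2008). We ask how far a different penalty can reduce their proportion. Take $n$ observations of a well-conditioned $p$-variate normal distribution, with $(\log n)^{15}\le p\le n^{1/4}$. Allow arbitrarily weak edges, and require only that edges of strength at least $n^{-1/3}$ be found. We show that the best worst-case false discovery proportion of a global penalised likelihood maximiser is of exact order $\log p/\log n$. The lower bound holds for every data-independent penalty, convex or not, and for the most probable graph under every prior. An explicit penalty on the number of edges attains it. Thus no penalty makes the proportion vanish when $p=n^\gamma$ with $0<\gamma\le 1/4$, although thresholding the unpenalised estimator does.

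## 1 Introduction

Let $X_1,\dots,X_n$ be independent with distribution $\mathcal N(0,\Sigma)$ on $\mathbb R^p$. Write $K=\Sigma^{-1}$ and $S=n^{-1}\sum_i X_iX_i^T$. For a symmetric matrix $M$, let $E(M)$ be the set of pairs $\{a,b\}$ with $a\ne b$ and $M_{a,b}\neq0$. The graph $E(K)$ is commonly estimated by $\hat E=E(\hat K)$, where

$$\hat K\in\arg\min_{M\succ0}\ \{\operatorname{tr}(SM)-\log|M|+P(M)\}\tag{1.1}$$

for some penalty $P$.

Meinshausen (2008) gave a distribution on four nodes for which the $\ell_1$-penalty is inconsistent: shrinking the true edges creates a false one. Later work has obtained consistency by restricting the distribution. Ravikumar et al. (2011) assume an irrepresentable condition, and Bogdan et al. (2025) give a counterpart for penalised partial correlations. Loh and Wainwright (2017) remove that condition with nonconvex penalties, but need all edges to be sufficiently strong.

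One could instead keep all well-conditioned distributions and ask for less. Let $R=|\hat E|$ and $V=|\hat E\setminus E(K)|$, and consider the false discovery proportion

$$\mathrm{FDP}=V/\max(R,1).\tag{1.2}$$

Its expectation is the false discovery rate of Benjamini and Hochberg (1995). Penalties are well suited to this criterion in orthogonal regression. The Benjamini–Hochberg procedure is closely related to a penalised least squares estimator (Abramovich et al., 2006), and the convex penalty SLOPE controls the rate at any prescribed level (Bogdan et al., 2015). For graphs, error control is available through tests on individual pairs (Drton and Perlman, 2004; Liu, 2013). We ask whether some penalty in (1.1) can provide it.

Let $\mathcal K_p$ be the class of $p\times p$ concentration matrices with eigenvalues in $[1/2,2]$. Call an edge *strong* if $|K_{a,b}|\ge n^{-1/3}$. For $p\le n^{1/4}$ the strong edges are easy to find, because $\|S^{-1}-K\|=O_P(n^{-3/8})$ in operator norm. With probability tending to one, thresholding $S^{-1}$ at $n^{-1/3}/2$ finds all of them and has $\mathrm{FDP}=0$.

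Penalised likelihood cannot do this. For $(\log n)^{15}\le p\le n^{1/4}$, and among penalties that find the strong edges, the smallest worst-case FDP over $\mathcal K_p$ is of order

$$\frac{\log p}{\log n}.\tag{1.3}$$

Theorem 1 gives the lower bound and Theorem 2 the matching penalty. Within this range, a small level $\alpha$ therefore needs $p^{c/\alpha}$ observations, and $p^{C/\alpha}$ suffice. The lower bound also holds for posterior modes. It persists if an oracle picks the penalty from a large collection, and it has an analogue in linear regression.

The closest earlier result on false discoveries appears to be that of Su et al. (2017), which concerns the Lasso under linear sparsity and a Gaussian design. Lower bounds for whole classes of penalties are known for other losses. Zhang et al. (2017) treat prediction error at local minima with separable penalties, and Celentano and Montanari (2022) treat estimation error with convex penalties. Leeb and Pötscher (2008) show that coefficients near the noise level inflate the risk of all sparse estimators, thresholding included. The obstruction found here separates (1.1) from thresholding. Its proof adapts a counting argument of Lovett et al. (2021) for decision lists.

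Below, $c$ and $C$ denote positive absolute constants that may change from line to line. We have not optimised them, and the one in the lower bound is very small. Limits are taken as $n\to\infty$.

## 2 Score-Based Graph Estimators

For an edge set $F$, let $S_F$ consist of the diagonal of $S$ and the entries $S_{a,b}$ with $\{a,b\}\in F$. We call an estimator *score-based* if

$$\hat E=\arg\max_F\ \sigma_F(S_F).\tag{2.4}$$

The $\sigma_F$ are arbitrary measurable functions with values in $[-\infty,\infty]$, and may depend on $n$ and $p$. Ties are broken by a fixed ordering of the edge sets.

**Solution characteristics.** The lower bound uses only the following property of (1.1).

**Proposition 1** *Let $P$ take values in $(-\infty,\infty]$ and depend on the data at most through the diagonal of $S$. If ties are broken as above, the graph of (1.1) agrees with a score-based estimator whenever a minimiser exists. The graph with the largest posterior probability under any prior on $K$ is also score-based.*

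*Proof.* If $E(M)=F$, then $\operatorname{tr}(SM)$ depends on $S$ only through $S_F$. For (1.1), let $-\sigma_F$ be the minimum of the objective over $\{M:E(M)=F\}$ if it is attained, and put $\sigma_F=-\infty$ otherwise. For a prior, let $\sigma_F$ be the prior integral of $|M|^{n/2}\exp\{-n\operatorname{tr}(SM)/2\}$ over the same set. □

The class thus contains the global optimisers for the Lasso, SLOPE, SCAD, BIC and penalties on partial correlations, with or without standardisation. In general it does not contain thresholded or adaptively reweighted estimators, the output of a greedy search, or rules based on marginal posterior probabilities of edges. We make no claim about these.

## 3 The Lower Bound

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Fix $\zeta\in(0,1]$ and let $(\log n)^{15}\le d\le p\le n^{1/4}$. For large $n$ there is a distribution $\Pi$ on $\mathcal K_p$ under which the graph has at most $d$ non-isolated nodes, and for which the following holds.*

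*Take any collection of at most $\exp(d^{1/50})$ score-based estimators. Draw $K$ from $\Pi$ and then draw the sample. With probability tending to one, every estimator in the collection that finds at least a fraction $\zeta$ of the strong edges has*

$$\mathrm{FDP}\ \ge\ c\,\frac{\log d}{\log n}.$$

*The convergence is uniform in $d$, $p$ and the collection.*

By averaging, each collection fails in this way for some fixed $K\in\mathcal K_p$. The choice $d=p$ gives the lower bound in (1.3). The choice $d=p^{\delta}$, for a small fixed $\delta$, gives the same order for very sparse graphs.

The example behind the theorem needs a bipartite graph. We call its two sides *children* and *parents*.

**Lemma 1** *For every $b\ge3$ there is a power $\varepsilon$ of $1/2$ such that, for every multiple $M$ of $b$, there is a $b$-regular bipartite graph with $M$ children and $M$ parents having these properties.*

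*(i) There are signs $O_{ji}=\pm1$ on its edges such that the matrix $O$, with zeros elsewhere, has $\|O\|\le2\sqrt b$.*

*(ii) In every set $B$ of at most $\varepsilon M$ children, at least half the members have at most 12 parents that are also parents of another member.*

*Proof.* Split the parents into $b$ equal groups. Independently for each group, map the children to that group uniformly at random, subject to each parent receiving $b$ children. Any $t\le M/2$ prescribed edges are present with probability at most $(2b/M)^t$. For $s\le10^{-5}M/b^3$, the probability that some $s$ vertices span at least $3s/2$ edges is therefore at most

$$(2eM/s)^s(4bs/M)^{3s/2}\le4^{-s}.$$

These bounds sum to less than one, so we can fix a graph without such a set.

Take $\varepsilon\le10^{-5}/(2b^4)$. Given $B$, let $A$ be the set of parents with at least two children in $B$, and let $t$ be the number of edges between $A$ and $B$. Since $|A|\le b|B|$, we have $2|A|\le t\le\frac32(|A|+|B|)$. Hence $t\le6|B|$, which gives (ii).

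Part (i) follows from Marcus et al. (2015): every $b$-regular bipartite graph has a signing of norm at most $2\sqrt{b-1}$. □

**Example 1** Let $h$ be a large power of two, an absolute constant to be fixed in the proof of Lemma 2. Put $b=h^2$ and take $\varepsilon$ from Lemma 1. Let $m$ be the largest power of two with $2m^3\le\min(d,n^{1/30})$. Define

$$N=\lceil\tfrac13\log_2n\rceil,\qquad T=\lceil N/\log_2m\rceil,$$

and, for $0\le k\le N$,

$$m_k=m\,2^{\lfloor(N-k)/T\rfloor},\qquad s_k=2^{k-N}n^{-1/3}.$$

The assumptions on $d$ give

$$m\ge c(\log n)^5,\qquad \sqrt m\ge c\,d^{1/45},\qquad T\le C\frac{\log n}{\log d}.\tag{3.5}$$

Also $m_0\le m^2$. Each width occurs at most $T$ times, so

$$\sum_{k\ge l}m_k\le2Tm_l\qquad(0\le l\le N).\tag{3.6}$$

*Nodes.* Layer $k$ consists of $m_k$ *units*, and each unit $i$ consists of two nodes $i^+$ and $i^-$. There are also $m^3$ nodes called *hubs*. This uses $q\le4Tm^2+m^3\le2m^3$ nodes for large $n$. The other $p-q$ nodes are isolated.

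*Links.* For $k\ge1$, apply Lemma 1 with the units of layer $k$ as children and $m_k$ of the units of layer $k-1$ as parents. Let $K^*$ be symmetric with unit diagonal and

$$K^*_{j^+,i^+}=K^*_{j^-,i^+}=O_{ji}/(24h)\qquad\text{if $i$ is a parent of $j$.}$$

All other entries are zero. We call the edges of $K^*$ *links*. There are at most $4bTm^2$ of them.

The child-by-parent blocks for different $k$ use disjoint rows and disjoint columns, and each has norm at most $\sqrt2/12$. Thus $\|K^*-I\|<1/4$. Put $\Sigma^*=(K^*)^{-1}$.

*Candidates.* For every unit $i$ and hub $v$, draw an independent uniform sign $x_{iv}$. We call the pairs $\{i^+,v\}$ and $\{i^-,v\}$ *candidates*. Let $Z$ be the symmetric matrix supported on the candidates with

$$Z_{i^\pm,v}=\pm s_kx_{iv}\qquad\text{for $i$ in layer $k$.}$$

Then $K^*ZK^*$ is also supported on the candidates. For a unit $j$ in layer $k\ge1$,

$$(K^*ZK^*)_{j^\pm,v}=\frac{s_{k-1}}{24h}\Big(\sum_{i\text{ parent of }j}O_{ji}x_{iv}\ \pm\ 48h\,x_{jv}\Big).\tag{3.7}$$

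The children of $j$ do not appear, because the contributions of their two nodes cancel. In layer 0 the entries are $\pm s_0x_{jv}$.

Let $K$ be $K^*-K^*ZK^*$ with the candidates of layer 0 set to zero, and let $\Pi$ be its distribution. Since $\|Z\|_F\le qn^{-1/3}\to0$, we have $K\in\mathcal K_p$ for large $n$. Every edge of $K$ is a link or a candidate. A candidate is false if and only if it lies in layer 0 or the bracket in (3.7) vanishes. In layer $N$, one of the two entries in (3.7) always has size at least $s_N$. Hence there are at least $m^4$ strong edges.

Whether a candidate is an edge thus depends on $b$ signs in the layer below. A score sees these signs only if the corresponding candidates are selected too. We show that a nearly correct selection in one layer forces a larger selection in the layer below. This regress must end in false edges. By (3.6), they make up a share of order at least $1/T$ of everything selected.

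**The population case.** We first freeze the sampling noise. Fix any symmetric matrix $W$ and apply the estimator to

$$S=W+Z.\tag{3.8}$$

To first order in $Z$, the population case is $W=\Sigma^*$. Only the signs are now random, and the score of $F$ depends on $x_{iv}$ only if $F$ contains $\{i^+,v\}$ or $\{i^-,v\}$.

For a given hub $v$, let $R_k$ be the number of selected candidates between $v$ and layer $k$. Let $V_k$ be the number of these that are false.

**Proposition 2** *There is an absolute constant $\theta\in(0,1)$ such that the following holds for large $n$, every $W$, every score-based estimator and every hub. Under (3.8), with probability at least $1-Nm^2e^{-\theta\sqrt m}$,*

$$\sum_{k=0}^NR_k\ \le\ \frac{6T}{\varepsilon}\Big\{\frac1\theta\sum_{k=0}^NV_k+(N+1)\sqrt m\Big\}.\tag{3.9}$$

*Proof.* Apply Lemma 2 below to all $k\ge1$ and all integers $r\in[\sqrt m,\varepsilon m_k]$. With the stated probability none of its events occurs. Put $w_k=\sqrt m+V_k/\theta$. Taking $r=\min(R_k,\varepsilon m_k)$ gives

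$$\min(R_k,\varepsilon m_k)\le\tfrac12R_{k-1}+w_k.$$

This is trivial if $r<\sqrt m$. It also holds for $k=0$ with $R_{-1}=0$, because $R_0=V_0$.

Let $w=\sum_kw_k$. The layers with $\varepsilon m_k>w$ form an initial segment. On this segment, induction gives

$$R_k\le\sum_{l\le k}2^{l-k}w_l\le w,$$

since at each step the minimum is at most $w$ and so cannot equal $\varepsilon m_k$. These layers contribute at most $2w$ in total. By (3.6), the remaining layers contain at most $4Tw/\varepsilon$ candidates at $v$. Adding the two bounds gives (3.9). □

**Lemma 2** *There are absolute constants $h$ and $\theta\in(0,1)$ such that, under (3.8), for every hub, every $1\le k\le N$ and every integer $1\le r\le\varepsilon m_k$,*

$$\Pr(R_{k-1}\le2r,\ R_k\ge r,\ V_k\le\theta r)\le e^{-\theta r}.$$

*Proof.* Condition on all signs except the vector $x=(x_{iv})$ for the given hub $v$ and the units $i$ of layer $k-1$. Then $x$ is uniform on a discrete cube.

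Let $\mathcal F$ be the family of edge sets having, at $v$, at most $2r$ candidates in layer $k-1$ and at least $r$ in layer $k$. Let $\psi(x)$ be the best-scoring member of $\mathcal F$. On the event in the lemma, $\hat E=\psi(x)$. The score of $F\in\mathcal F$ depends on $x$ only through a set $A(F)$ of at most $2r$ coordinates.

*Step 1: few graphs win on a random subcube.* This step follows Lovett et al. (2021). Put $\eta=1/b$. Form a random subcube $Q$ by leaving each coordinate free with probability $\eta$ and otherwise fixing it to a uniform sign, independently. We claim that the set $\psi(Q)=\{\psi(x):x\in Q\}$ satisfies

$$\mathbb E\,|\psi(Q)|\le\Big(\frac{1+\eta}{1-\eta}\Big)^{2r}\le e^{6r/b}.\tag{3.10}$$

For each pair $(Q,F)$ with $F\in\psi(Q)$, choose $x\in Q$ with $\psi(x)=F$. Let $D$ be the set of free coordinates of $Q$ that lie in $A(F)$. Fix them to their values in $x$, and call the resulting subcube $Q'$.

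Consider the members $F'$ of $\mathcal F$ for which all of $A(F')$ is fixed in $Q'$. Their scores are constant on $Q'$. The graph $F$ is one of them, and it is the best because it wins at $x\in Q'$. So $Q'$ determines $F$, and $(Q',D)$ determines $(Q,F)$. The probability of $Q$ is that of $Q'$ multiplied by $\{2\eta/(1-\eta)\}^{|D|}$. Summing over $D\subseteq A(F)$ and over $Q'$ proves (3.10).

*Step 2: a Stein equation for the binomial distribution.* Let $Y$ be the sum of the coordinates of a uniform $\xi\in\{\pm1\}^l$, where $h^2-12\le l\le h^2$. Let $\tau$ have the parity of $l$, with $|\tau|\le49h$, and put $\pi=\Pr(Y=\tau)$. Write $\xi^{(i)}$ for $\xi$ with coordinate $i$ flipped. We claim that there is an absolute $C_0\ge1$ such that, for all large $h$, we have $\pi\ge1/(C_0h)$ and some function $u$ satisfies

$$\sum_{i=1}^l\{u(\xi)-u(\xi^{(i)})\}=1-\frac{1\{Y=\tau\}}{\pi},\qquad|u(\xi)-u(\xi^{(i)})|\le\frac{C_0}h.\tag{3.11}$$

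Put $f_y=\Pr(Y=y)$ and $a_y=f_y(l-y)/2=f_{y+2}(l+y+2)/2$. Take $u$ to be a function of $Y$ with increments

$$\Delta_y=u(y+2)-u(y)=\frac{1\{\tau\le y\}-\Pr(Y\le y)}{a_y}.$$

At $Y=y$, the sum in (3.11) multiplied by $f_y$ is

$$a_{y-2}\Delta_{y-2}-a_y\Delta_y=f_y-1\{y=\tau\},$$

where terms outside the range are zero. This proves the identity.

For $|y|\le50h$, the local limit theorem gives $f_y\ge c/h$. This bounds $\pi$ from below and gives $|\Delta_y|\le C/h$. For $y>50h$, successive probabilities decrease at least by the factor $1-1/h$. Hence $\Pr(Y>y)\le hf_{y+2}$ and $|\Delta_y|\le2h/l$. For $y<-50h$ we have likewise $\Pr(Y\le y)\le hf_y$, with the same conclusion.

Now put $\kappa=1/(3C_0h)$ and $\theta=\kappa/32$. Fix $h$ so large that (3.11) applies and $6/b\le\theta$.

*Step 3: moving probability away from false edges.* Fix $F\in\mathcal F$. Choose $r$ of its candidates between $v$ and layer $k$, and keep one for each unit involved. At least $r/2$ units remain. By Lemma 1(ii), a set $B$ of at least $r/4$ of them have at most 12 shared parents each. For $j\in B$, let $I_j$ be the set of its unshared parents. No element of $I_j$ is a parent of another member of $B$.

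We construct a random point $y'\in Q$. First draw $y$ uniformly from $Q$. Then $y$ is uniform on the whole cube and independent of the set of free coordinates. Condition on the coordinates of $y$ outside $\bigcup_{j\in B}I_j$. By (3.7), the candidate kept for $j$ is false exactly when

$$\sum_{i\in I_j}O_{ji}y_i=\tau_j.$$

Here $\tau_j$ has the parity of $|I_j|$, because $b$ is even, and $|\tau_j|\le48h+12\le 49h$. Let $u_j$ and $\pi_j$ be given by Step 2, applied to the signs $O_{ji}y_i$, $i\in I_j$.

A given $i$ is the only free coordinate in $I_j$ with probability

$$\lambda_j=\eta(1-\eta)^{|I_j|-1}\ge1/(3b).$$

When this happens, flip $y_i$ with probability

$$(\kappa/\lambda_j)\,\{u_j(y^{(i)})-u_j(y)\}_+,$$

which is at most one by (3.11). Do this independently for each $j\in B$, and call the result $y'$. Only free coordinates are flipped, so $y'\in Q$.

Under the conditioning, the blocks $y'_{I_j}$ are independent. Subtracting outflow from inflow, the density of block $j$ with respect to the uniform distribution is

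$$1+\kappa\sum_{i\in I_j}\{u_j(y)-u_j(y^{(i)})\}=1+\kappa-\frac{\kappa}{\pi_j}\,1\{\text{the candidate for $j$ is false}\}.$$

Since $\kappa/\pi_j\le1/3$, this is at least $(1+\kappa)/2$ when the candidate is false. Otherwise it equals $1+\kappa$.

Let $\mathcal C_F$ be the set of $x$ at which $\psi(x)=F$ and $F$ has at most $\theta r$ false candidates between $v$ and layer $k$. On $\mathcal C_F$, the density of $y'$ is at least

$$(1+\kappa)^{r/4}\,2^{-\theta r}\ge e^{\kappa r/8-\theta r}=e^{3\theta r}.$$

Also, $y'\in\mathcal C_F$ implies $F\in\psi(Q)$. Therefore

$$\Pr(x\in\mathcal C_F)\le e^{-3\theta r}\Pr\{F\in\psi(Q)\}.$$

Sum over $F\in\mathcal F$ and use (3.10). The probability in the lemma is at most $e^{-3\theta r+6r/b}\le e^{-\theta r}$. □

**Finite samples.** It remains to show that the sample covariance matrix behaves like (3.8).

**Lemma 3** *Let $W$ be the sample covariance matrix of $n$ observations from $\mathcal N(0,\Sigma^*)$. For every choice of signs, the total variation distance between the law of $S$ under $K$ and the law of $W+Z$ is at most $Cn^{-1/60}$.*

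*Proof.* Expanding the inverse and using $s_0\le n^{-2/3}$ gives

$$\|K-(\Sigma^*+Z)^{-1}\|_F\le C\|Z\|_F^2+qs_0\le Cq^2n^{-2/3}.$$

By Pinsker's inequality, replacing $K^{-1}$ by $\Sigma^*+Z$ changes the law of the sample by at most $Cq^2n^{-1/6}$ in total variation.

For $0\le t\le1$, let $S_t$ be the sample covariance matrix under $\Sigma_t=\Sigma^*+tZ$. Its density is proportional to

$$|\Sigma_t|^{-n/2}\,|S_t|^{(n-p-1)/2}\exp\{-n\operatorname{tr}(\Sigma_t^{-1}S_t)/2\}.$$

Extended by zero outside the positive definite cone, this is continuously differentiable for large $n$. Let $g_t$ be the density of $S_t+(1-t)Z$, so that $g_0$ is the density of $W+Z$. Put $A=\Sigma_t^{-1/2}S_t\Sigma_t^{-1/2}$ and $\tilde Z=\Sigma_t^{-1/2}Z\Sigma_t^{-1/2}$. Differentiation gives

$$\partial_t\log g_t=\tfrac12\operatorname{tr}\big[\tilde Z\{nA-2nI+(n-p-1)A^{-1}\}\big]=\tfrac12\operatorname{tr}\big[\tilde ZA^{-1}\{n(A-I)^2-(p+1)I\}\big].$$

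For $p\le n^{1/4}$, the standard bounds on a Wishart matrix give $\mathbb E\|A-I\|^4\le Cp^2/n^2$ and $\mathbb E\|A^{-1}\|^2\le C$. The nuclear norm of $\tilde Z$ is at most $Cq^2n^{-1/3}$. Hence

$$\int|g_1-g_0|\le\int_0^1\mathbb E|\partial_t\log g_t|\,dt\le Cpq^2n^{-1/3}.$$

The claim follows from $q\le n^{1/30}$ and $p\le n^{1/4}$. □

*Proof of Theorem 1.* Let $W$ be as in Lemma 3 and independent of the signs. Apply Proposition 2 conditionally on $W$. Under (3.8), the probability that (3.9) fails for some hub and some estimator in the collection is at most

$$\exp(d^{1/50})\,Nm^5e^{-\theta\sqrt m},$$

which tends to zero by (3.5). By Lemma 3, applied once to this event, the same is true for the actual sample.

A selected pair that is neither a candidate nor a link is false. Summing (3.9) over the $m^3$ hubs therefore gives

$$R\le CTV+CTNm^{7/2}+4bTm^2=CTV+o(m^4),$$

since $TN\le C(\log n)^2=o(\sqrt m)$. An estimator that finds a fraction $\zeta$ of the strong edges has $R\ge\zeta m^4$. For large $n$ it follows that $V/R\ge1/(2CT)$, and (3.5) completes the proof. □

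The same example applies to the linear model $y=\mathbf X\beta+\mathcal N(0,I_n)$. Call a coefficient strong if $|\beta_a|\ge n^{-1/3}$.

**Corollary 1** *For $n$, $p$ and $d$ as in Theorem 1, there are a design $\mathbf X$ with $\mathbf X^T\mathbf X/n\in\mathcal K_p$ and a distribution on $d$-sparse vectors $\beta$ for which the conclusion of Theorem 1 holds for the supports of global minimisers of $\|y-\mathbf X\beta\|^2+P(\beta)$. The penalties are arbitrary and may depend on $\mathbf X$ but not on $y$. Ties are broken by a fixed ordering.*

*Proof.* Choose $\mathbf X^T\mathbf X/n=\Sigma^*$ and fix a hub $v$. Put $\beta_v=0$ and $\beta_a=-K_{a,v}$ for $a\ne v$. After subtracting $\|y\|^2$, the objective on a support $F$ depends on the data only through $(\mathbf X^Ty)_F$.

Outside layer 0, $\beta$ agrees with $K^*Ze_v$. So the law of $\mathbf X^Ty/n$ is within $Cqn^{-1/6}$ of $\mathcal N(Ze_v,\Sigma^*/n)$ in total variation. This is (3.8) for a single hub. There are at least $m$ strong coefficients, and (3.9) gives $R\le CTV+o(m)$. □

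## 4 A Matching Penalty

The rate (1.3) is attained when each further edge costs less than the previous one, with costs that decay as a high power. For $n^{1/20}<p\le n^{1/4}$ there is nothing to prove: the zero penalty finds every edge almost surely, and $\mathrm{FDP}\le1\le20\log p/\log n$.

**Theorem 2** *Let $2\le p\le n^{1/20}$, put $\rho=\log n/(10\log p)$, and use the penalty*

$$P(M)=\sum_{i=1}^{|E(M)|}\omega_i,\qquad\omega_i=n^{-3/4}\,i^{-\rho}.\tag{4.12}$$

*With probability tending to one, uniformly over $K\in\mathcal K_p$, every minimiser of (1.1) contains all strong edges and has $\mathrm{FDP}\le C\log p/\log n$.*

*Proof.* With probability tending to one, $S$ has eigenvalues in $[1/4,4]$ and

$$\|S^{-1}-K\|_F^2\le\nu:=p^2(\log n)/n.$$

We work on this event. A minimiser exists because $P$ is bounded and lower semicontinuous and $S\succ0$.

Put $L(M)=\operatorname{tr}(SM)-\log|SM|-p$. This equals $\sum_i\{\delta_i-\log(1+\delta_i)\}$, where the $\delta_i$ are the eigenvalues of $S^{1/2}(M-S^{-1})S^{1/2}$. Each summand lies between $\delta_i^2/4$ and $\delta_i^2$ if $|\delta_i|\le1/2$, and exceeds $1/20$ otherwise. Hence

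$$\begin{aligned}\|M-S^{-1}\|_F^2&\le64L(M)&&\text{if }L(M)\le1/20,\\ L(M)&\le16\|M-S^{-1}\|_F^2&&\text{if }\|M-S^{-1}\|_F\le1/8.\end{aligned}\tag{4.13}$$

Let $\hat K$ be a minimiser with $R$ edges. Comparing it with $S^{-1}$, and using $\rho\ge2$, gives

$$L(\hat K)\le\sum_{i>R}\omega_i\le2n^{-3/4}.\tag{4.14}$$

By (4.13), $\|\hat K-K\|_F\le Cn^{-3/8}<n^{-1/3}$ for large $n$. So every strong edge is selected.

Suppose $R\ge1$. Bounding the sum in (4.14) by an integral gives $L(\hat K)\le R\omega_R/(\rho-1)$. Let $M$ be $\hat K$ with its $V$ false edges set to zero. Then $\|M-K\|_F\le\|\hat K-K\|_F$, so

$$\|M-S^{-1}\|_F\le\|\hat K-S^{-1}\|_F+2\sqrt\nu.$$

In particular $M\succ0$, and (4.13) yields $L(M)\le C\{L(\hat K)+\nu\}$. Passing from $\hat K$ to $M$ lowers the penalty by at least $V\omega_R$. Since $\hat K$ is a minimiser, $V\omega_R\le L(M)$, and therefore

$$\frac VR\le\frac C{\rho-1}+\frac{C\nu}{R\omega_R}.$$

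As $R\le p^2$, the last term is at most $Cp^{2\rho}n^{-1/4}\log n=Cn^{-1/20}\log n$. This is of smaller order than $1/\rho$, which completes the proof. □
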